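# A Short Proof of the Sample Complexity Bounds for Selectively Deconfounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a confounder is expensive to measure, one can reveal it for a few samples, chosen by their treatment and outcome, and estimate the Average Treatment Effect (ATE) from these together with plentiful confounded data. The main theorem of Gan, Li, Lipton and Tayur bounds the number of revealed samples that suffices. Their proof takes six steps, three auxiliary lemmas and a tuned parameter. We replace it with two algebraic identities and one application of Hoeffding's inequality to each cell of the joint distribution. The estimator and the hypotheses are unchanged, and the argument covers every fixed selection policy. For a confounder with $k$ values, it also lowers the sufficient sample size by a factor of at least $25k^2/16$.

## 1 Introduction

Estimating a causal effect from observational data usually requires adjusting for a confounder, which may cost far more to record than the treatment or the outcome. A hospital, for instance, may hold many patient records and have funds to genotype only a few patients. Gan et al. (2021) call the records without the confounder *confounded*, and those in which it has been revealed *deconfounded*. Their main result gives the number of deconfounded samples that suffices for the plug-in estimator of the ATE under three selection policies. It appears as their Theorems 3 and 5, which are proved together, and it builds on their Theorem 1 for deconfounded data alone.

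The published proof follows the formula for the ATE one operation at a time. It divides the error allowance among the $k$ values of the confounder, applies a perturbation lemma for products and another for ratios, and balances the two with a free parameter. Each estimated denominator mixes two sampling groups, so a weighted two-sample concentration lemma is also needed. This raises two questions. First: *how much of this analysis is necessary?* Second: *is the factor $k^2$ in the resulting bounds a feature of the estimator, or of the proof?*

One deterministic inequality answers both. For any estimate $\hat P$ of the joint distribution of outcome $Y$, treatment $T$ and confounder $Z$,

$$
|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\;\le\;4\max_{y,t,z}\frac{|\hat P(y,t,z)-P(y,t,z)|}{P_{T,Z}(t,z)}.
$$

Under every fixed selection policy, each numerator on the right is the deviation of a single i.i.d. average, and each denominator is a constant. Hoeffding's inequality and a union bound therefore finish the proof, and no factor $k^2$ appears.

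The complete proof is Appendix A. The later appendices treat variants and consequences, and the proof does not depend on them. We do not address the lower bounds of Gan et al.

## 2 Related Work

The model, the estimator and the selection policies are due to Gan et al. (2021). So is the plan of combining a deterministic reduction with Hoeffding's inequality and a union bound. Theirs is the only earlier proof of these bounds that we know. Our contribution is the reduction.

Other papers analyze the back-door adjustment (Pearl, 1995) from complete i.i.d. observations with discrete covariates. Zeng et al. (2024) bound its mean squared error. Choo et al. (2025) obtain high-probability bounds using Poissonization, a split into frequent and rare covariate values, and a conditional sub-Gaussian argument. These results handle rare covariate values better than ours, but they do not cover selection on the outcome. For confounders measured on a subsample, Yang and Ding (2020) give an asymptotic theory.

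Both of our identities have classical origins. The first is the error formula for a ratio estimator in survey sampling (Cochran, 1977, Chapter 6), with the roles of sample and population exchanged. The second splits a difference of weighted averages into a change of rates and a change of weights, an idea that goes back at least to Kitagawa (1955). Choo et al. likewise control the covariate distribution separately, in total variation.

Compared with the proof of Gan et al., ours (i) never bounds an estimated denominator, (ii) does not divide the error allowance among the confounder values, and (iii) needs concentration only within one sampling group at a time.

## 3 Methods and Theory

Let $Y,T\in\{0,1\}$ and $Z\in\{1,\dots,k\}$. Write

$$
p_{yt}^z=P_{Y,T,Z}(y,t,z),\qquad \pi_{tz}=p_{0t}^z+p_{1t}^z,\qquad w_z=\pi_{0z}+\pi_{1z},\qquad r_{tz}=\frac{p_{1t}^z}{\pi_{tz}}.
$$

As in Gan et al., we assume that every $\pi_{tz}$ is positive, so that the back-door formula

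$$
\mathrm{ATE}=\sum_z w_z\,(r_{1z}-r_{0z}) \tag{1}
$$

is defined. For an estimated probability distribution $\hat p$, the same formulas define $\hat\pi$, $\hat w$, $\hat r$ and $\widehat{\mathrm{ATE}}$. If $\hat\pi_{tz}=0$, then $\hat r_{tz}$ may be any number in $[0,1]$.

Fix $\epsilon>0$ and $\delta\in(0,1)$. Call an estimator *accurate* if $P(|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\ge\epsilon)<\delta$. Put

$$
C_0=\frac{8\ln(8k/\delta)}{\epsilon^2},\qquad C=\frac{12.5\,k^2\ln(8k/\delta)}{\epsilon^2}=\frac{25k^2}{16}\,C_0 .
$$

Here $C$ is the constant of Gan et al.

### 3.1 Stability of the Plug-In Estimator

Our only lemma makes no assumption about how $\hat p$ was obtained.

**Lemma 1 (Stability).** *For every probability distribution $\hat p$,*

$$
|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\le 4\eta,\qquad\text{where}\quad \eta=\max_{y,t,z}\frac{|\hat p_{yt}^z-p_{yt}^z|}{\pi_{tz}}.
$$

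The proof (Appendix A.2) shows that each rate $r_{tz}$ moves by at most $\eta$, and that the weights $w_z$ move by at most $2\eta$ in total. Since (1) is an average over $z$, the number of terms does not matter.

### 3.2 Infinite Confounded Data

**Deconfounded Data Alone.** In the baseline, $\hat p$ is the empirical distribution of $m$ i.i.d. draws from $P_{Y,T,Z}$.

**Theorem 1 (Upper Bound).** *The baseline estimator is accurate if*

$$
m>C_0\max_{t,z}\frac1{\pi_{tz}^2}.
$$

**Incorporating Confounded Data.** With unlimited confounded data, the probabilities $a_{yt}=P_{Y,T}(y,t)$ are known, and only $q_{yt}^z=P_{Z|Y,T}(z|y,t)$ must be estimated. Groups with $a_{yt}=0$ contribute no error and are omitted.

A *selection policy* $\mathbf x$ assigns a fraction $x_{yt}>0$ of the budget $m$ to group $(y,t)$. We draw a fixed number $m_{yt}\ge x_{yt}m$ of i.i.d. values of $Z$ from that group, let $\hat q_{yt}^z$ be their empirical frequencies, and set $\hat p_{yt}^z=a_{yt}\hat q_{yt}^z$. Gan et al. treat $x_{yt}m$ as an integer and take $m_{yt}=x_{yt}m$. In general, rounding up adds at most three samples.

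**Theorem 2 (Upper Bound).** *Under any selection policy $\mathbf x$, this estimator is accurate if*

$$
m>C_0\max_{y,t,z}\frac{a_{yt}^2/x_{yt}}{\pi_{tz}^2}.
$$

The proof of both theorems (Appendix A.3) applies Hoeffding's inequality to each of the $4k$ cells in Lemma 1.

**Sample Selection Policies.** Gan et al. study the natural (NSP), uniform (USP) and outcome-weighted (OWSP) selection policies. Our conditions have the form $m>C_0\max A/\pi_{tz}^2$, and theirs have the form $m\ge C\max B/\pi_{tz}^2$, with $A$ and $B$ as in Table 1.

| Sampling | $x_{yt}$ | $A$ (this paper) | $B$ (Gan et al.) | Their statement |
|---|---|---|---|---|
| Baseline | none | $1$ | $1$ | Theorem 1 |
| NSP | $a_{yt}$ | $a_{yt}$ | $P_T(t)$ | Theorem 3 |
| USP | $1/4$ | $4a_{yt}^2$ | $4(a_{0t}^2+a_{1t}^2)$ | Theorem 5 |
| OWSP | $a_{yt}/(2P_T(t))$ | $2a_{yt}P_T(t)$ | $2P_T(t)^2$ | Theorem 5 |

*Table 1: Numerators in the sufficient sample sizes, where $P_T(t)=a_{0t}+a_{1t}$.*

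In every row $A\le B$, and $C_0<C$. Hence **Theorems 1, 3 and 5 of Gan et al. follow at full strength**. Their Theorem 3 can also be read as deconfounding $m$ randomly chosen records, which makes the group sizes random. Appendix B covers that reading.

If every $q_{yt}^z$ is at least $\beta>0$, then $\pi_{tz}\ge\beta P_T(t)$. Substituting this into Theorem 2 recovers their worst-case guarantees with the smaller constant.

**Corollary 1 (Worst-Case Upper Bound).** *If every $q_{yt}^z\ge\beta$, then $m>C_0\beta^{-2}\max_{y,t}P_{Y|T}(y|t)^2/x_{yt}$ suffices. Under OWSP, $m>2C_0/\beta^2$ suffices for every $P_{Y,T}$.*

Removing $k^2$ does not conflict with the factor $(k\beta-1)^2$ in their lower bounds, because $k\beta\le1$.

Appendix C extends the argument to finite confounded data. Appendix D applies Corollary 1 to the comparison of OWSP with NSP.

## 4 Conclusion

The sample complexity bounds for selective deconfounding follow from one stability inequality for the back-door formula. The selection policy enters only through the range and the number of the terms in each cell's average, and the factor $k^2$ in the earlier bounds came from the analysis. Because Lemma 1 is deterministic, it also converts any simultaneous error bounds for the cells into an error bound for the ATE. This may be useful for adaptive policies, which we have not treated.

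## Appendix A: Proofs

### A.1 Review of Hoeffding's Inequality

We use one outside result (Hoeffding, 1963). If $\bar X$ is the average of $N$ independent random variables with values in $[0,b]$, where $b>0$, then for every $s>0$,

$$
P\big(|\bar X-\mathbb E\bar X|\ge s\big)\le 2\exp(-2Ns^2/b^2). \tag{2}
$$

### A.2 Proof of Lemma 1

Let $d_{yt}^z=\hat p_{yt}^z-p_{yt}^z$, so that $|d_{yt}^z|\le\eta\,\pi_{tz}$.

**Step 1.** The definitions of $\hat r_{tz}$ and $r_{tz}$ give

$$
(1-\hat r_{tz})\,\hat p_{1t}^z-\hat r_{tz}\,\hat p_{0t}^z=0,\qquad
(1-\hat r_{tz})\,p_{1t}^z-\hat r_{tz}\,p_{0t}^z=\pi_{tz}(r_{tz}-\hat r_{tz}).
$$

Both equations also hold when $\hat\pi_{tz}=0$. Subtracting,

$$
\pi_{tz}(\hat r_{tz}-r_{tz})=(1-\hat r_{tz})\,d_{1t}^z-\hat r_{tz}\,d_{0t}^z .
$$

Since $\hat r_{tz}\in[0,1]$, it follows that $|\hat r_{tz}-r_{tz}|\le\eta$.

**Step 2.** By (1) and $\hat w_z-w_z=\sum_{y,t}d_{yt}^z$,

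$$
\widehat{\mathrm{ATE}}-\mathrm{ATE}
=\sum_z\hat w_z\big[(\hat r_{1z}-r_{1z})-(\hat r_{0z}-r_{0z})\big]
+\sum_{y,t,z}(r_{1z}-r_{0z})\,d_{yt}^z .
$$

The first sum is at most $2\eta$ in absolute value, by Step 1 and $\sum_z\hat w_z=1$. The second is at most $\eta\sum_{y,t,z}\pi_{tz}=2\eta$ in absolute value, since $|r_{1z}-r_{0z}|\le1$. ∎

### A.3 Proof of Theorems 1 and 2

Each $\hat p_{yt}^z$ is an average of $N$ i.i.d. variables in $[0,b]$ with mean $p_{yt}^z$. In Theorem 1, $(N,b)=(m,1)$. In Theorem 2, $(N,b)=(m_{yt},a_{yt})$. In both cases the hypothesis gives $N\pi_{tz}^2/b^2>C_0$, so by (2),

$$
P\Big(|\hat p_{yt}^z-p_{yt}^z|\ge\frac{\epsilon\,\pi_{tz}}4\Big)<2\exp\Big(-\frac{C_0\epsilon^2}{8}\Big)=\frac{\delta}{4k}. \tag{3}
$$

By Lemma 1, an error of at least $\epsilon$ requires one of these $4k$ events. The union bound completes the proof. ∎

## Appendix B: Randomly Chosen Records

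Suppose that $m$ i.i.d. records are deconfounded and that $\hat p_{yt}^z=a_{yt}\hat q_{yt}^z$. In a group that receives no samples, let $\hat q_{yt}$ be any distribution. We claim that the estimator is accurate if

$$
m>3C_0\max_{y,t,z}\frac{a_{yt}}{\pi_{tz}^2}.
$$

Fix a cell and put $s=\epsilon\pi_{tz}/(4a_{yt})$. The event in (3) is $|\hat q_{yt}^z-q_{yt}^z|\ge s$, which is impossible if $s>1$. Otherwise, condition on the group size $N\sim\mathrm{Bin}(m,a_{yt})$ and apply (2), whose bound is trivially valid when $N=0$. The probability of the event is at most

$$
2\,\mathbb E e^{-2Ns^2}=2\big(1-a_{yt}(1-e^{-2s^2})\big)^m\le 2e^{-2ma_{yt}s^2/3}<\frac{\delta}{4k},
$$

where we used $1-e^{-2s^2}\ge 2s^2/(1+2s^2)\ge 2s^2/3$. Lemma 1 and the union bound prove the claim.

For $k\ge2$ we have $3C_0<C$, and for $k=1$ the estimator is exact. So Theorem 3 of Gan et al. holds under this reading too.

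## Appendix C: Finite Confounded Data

Let $\hat a_{yt}$ be the empirical frequencies of $n$ i.i.d. confounded samples, and set $\hat p_{yt}^z=\hat a_{yt}\hat q_{yt}^z$. As in the analysis of Gan et al., $\hat q_{yt}$ comes from a prescribed number of i.i.d. draws (Section 3.2). We do not need $\hat a$ and $\hat q$ to be independent.

**Theorem 3 (Upper Bound).** *This estimator is accurate if*

$$
R:=\min_{y,t,z}\frac{\pi_{tz}^2}{\frac1{x_{yt}m}+\frac{(q_{yt}^z)^2}{n}}>\frac{32\ln(16k/\delta)}{\epsilon^2}.
$$

*Proof.* Since $\hat a_{yt}\le 1$,

$$
|\hat p_{yt}^z-p_{yt}^z|\le|\hat q_{yt}^z-q_{yt}^z|+q_{yt}^z\,|\hat a_{yt}-a_{yt}|.
$$

By (2), each term on the right reaches $\epsilon\pi_{tz}/8$ with probability at most $2e^{-\epsilon^2R/32}$. By Lemma 1 and a union bound over these $8k$ events, the failure probability is at most $16k\,e^{-\epsilon^2R/32}<\delta$. ∎

The theorem in Appendix C of Gan et al. assumes $R\ge4C$. This implies our condition, because $\ln(16k/\delta)\le\frac43\ln(8k/\delta)$ and $128/3<50k^2$.

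## Appendix D: Comparing OWSP and NSP

Theorem 4 of Gan et al. is a separate statement comparing the two policies when each uses its best estimator. Such a comparison requires a class of candidate distributions, since for a single distribution a constant estimator is exact.

Fix $\mathbf a=(a_{yt})$ with positive entries and a class $\mathcal Q$ of candidates $\mathbf q=(q_{yt}^z)$. Let $\mu_{\mathbf x}$ be the infimum of the real budgets $m\ge0$ for which some possibly randomized estimator, given $\lfloor x_{yt}m\rfloor$ independent samples from each group, is accurate for every $\mathbf q\in\mathcal Q$.

**Proposition 1.**

1. *For all $\mathbf a,\mathcal Q,\epsilon,\delta$, we have $\mu_{\rm owsp}\le2\mu_{\rm nsp}$.*
2. *If the candidates differ only in $q_{11}$, then $\mu_{\rm owsp}=2P_T(1)\,\mu_{\rm nsp}$ for all $\epsilon,\delta$.*
3. *Let $k=2$ and $0<\beta<1/2$, and let $\mathcal Q$ consist of all $\mathbf q$ with entries in $[\beta,1-\beta]$. If $\epsilon<(1-2\beta)^2/2$ and $\delta\le1/2$, then $\inf_{\mathbf a}\mu_{\rm owsp}/\mu_{\rm nsp}=0$.*

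Parts 1 and 2 formalize the argument of Gan et al., which is already short and which we do not claim to simplify. Part 3 drops their assumption that three of the four conditional distributions are known. Its range of $\epsilon$ and $\delta$ is narrower than the one they state.

*Proof.* For part 1, OWSP with budget $2m$ gives each group $\lfloor a_{yt}m/P_T(t)\rfloor\ge\lfloor a_{yt}m\rfloor$ samples, and the surplus can be discarded.

For part 2, samples outside group $(1,1)$ have a known law and can be simulated. Only $\lfloor x_{11}m\rfloor$ matters, so $x_{11}\mu_{\mathbf x}$ is the same for both policies.

For part 3, take $a_{01}=a_{11}=\gamma$ and $a_{00}=a_{10}=\frac12-\gamma$. OWSP then has $x_{yt}=1/4$, and Corollary 1 gives $\mu_{\rm owsp}\le C_0/\beta^2+4$.

For NSP we use Le Cam's two-point argument. Let $q_{00}^1=q_{10}^1=\beta$, and let $(q_{01}^1,q_{11}^1)$ be either $(\beta,1-\beta)$ or $(1-\beta,\beta)$. Both candidates have $w_1=\gamma+(1-2\gamma)\beta$ and $r_{0z}=1/2$. Their treated rates $(r_{11},r_{12})$ are $(1-\beta,\beta)$ and $(\beta,1-\beta)$, respectively. Their ATEs therefore differ by

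$$
(1-2w_1)(1-2\beta)=(1-2\gamma)(1-2\beta)^2,
$$

which exceeds $2\epsilon$ for small $\gamma$. If $m<1/\gamma$, NSP draws no treated sample, so the data have the same law under both candidates. Every estimator then fails on one of them with probability at least $1/2$. Hence $\mu_{\rm nsp}\ge1/\gamma$, and the ratio tends to $0$ as $\gamma\to0$. ∎
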